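\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{datamodel}{Data Model}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ein}{\mathbb{E}_{\cI}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{Subspace Clustering with Outliers on Arbitrary Data via Pivot Reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projective clustering asks for $j$ subspaces of dimension $k$ that best fit $n$ points, possibly after $m$ outliers are discarded. On arbitrary data, the known algorithms with a multiplicative guarantee either take time exponential in $k$ or merge all clusters into one subspace of dimension at least $jk$. We show that both losses can be avoided. For every fixed integer $s$, a deterministic polynomial time algorithm returns $O(K^{s-1}\log n)$ subspaces of dimension $K=\tilde O(kj^{1/s})$. Their cost and the number of discarded points are within a factor arbitrarily close to one of the optimum and of $m$. With other parameters, the algorithm returns $(2k)^{O(\log 2j)}\log n$ subspaces of dimension $\lceil(1+\eps)k\rceil$, in time that is polynomial for fixed $j$ and quasi-polynomial in general. Nothing is assumed about the subspaces, the noise, or the outliers. Two lower bounds complement these results. Under the Small Set Expansion Hypothesis, polynomially many subspaces of dimension $O(k)$ cannot be found efficiently, even without noise or outliers. Under the hypergraph Dense versus Random Conjecture, the exponent $s-1$ in our bound for the problem with outliers is optimal for every $s\ge3$.
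\end{abstract}

\section{Introduction}
Projective clustering, also called subspace clustering, summarizes a data set by a few low dimensional subspaces. Consider $n$ points and a family $\cU$ of linear subspaces. Measure the distance from each point to the nearest member of $\cU$, and let $\Delta_p(\cU)$ be the $p^{\text{th}}$ largest of these distances. The task is to minimize
\begin{equation}\label{eq:cost}
\cost_{z,m}(\cU)=\Big(\sum_{p=m+1}^{n}\Delta_p(\cU)^z\Big)^{1/z}
\end{equation}
over families of $j$ subspaces of dimension at most $k$. The $m$ farthest points are the outliers, and $z=\infty$ means the largest remaining distance. Principal Component Analysis (PCA) is the case $j=1$, $m=0$, $z=2$.

Deciding whether the optimum is zero is NP-hard \cite{MT82}, so no finite approximation factor is possible with $j$ subspaces of dimension $k$. The usual remedy is to return more subspaces or larger ones, and two extremes are known. One can keep the dimension near $k$ by sampling enough points from a single cluster to span it, at a cost exponential in $k$ \cite{DRVW06,FFSS07,FL11}. Or one can run PCA with $jk$ components, which is efficient but separates no cluster from another. This leaves a basic question open. \emph{Can an algorithm that is polynomial in $j$ and $k$ compete with the optimum on every input, using polynomially many subspaces of dimension much smaller than $jk$?} We answer it affirmatively, under the following model.

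\begin{datamodel}
The data are arbitrary points $x_1,\dots,x_n\in\mathbb Z^D$ of norm at most $M$, where $n\ge2$ and $M\ge1$. Repetitions are allowed.
\end{datamodel}

\noindent
Rational data can be scaled to this form. Affine clusters are covered by replacing $k$ with $k+1$.

\textbf{Summary of Contributions:} For fixed accuracy, the results are as follows.
\begin{itemize}
\item For every fixed $s$, a near-optimal cost is achieved in polynomial time by $O(K^{s-1}\log n)$ subspaces of dimension $K=\tilde O(kj^{1/s})$. To our knowledge, no earlier algorithm polynomial in $j$ and $k$ reached dimension $o(jk)$ with $\mathrm{poly}(j,k,\log n)$ subspaces and any finite factor.
\item The dimension can be lowered to $\lceil(1+\eps)k\rceil$ with quasi-polynomially many subspaces. For fixed $j$, their number and the running time are polynomial.
\item Under the Small Set Expansion Hypothesis, no polynomial time algorithm combines dimension $O(k)$ with $\mathrm{poly}(j,k,\log n)$ subspaces. Under a standard average-case conjecture, the exponent $s-1$ is optimal for the problem with outliers when $s\ge3$.
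\end{itemize}

\subsection{Notation}
The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\bI$ is the identity matrix. For symmetric matrices, $\ip{A}{B}=\tr(AB)$. A measure $\mu$ on an index set is a vector of nonnegative numbers $\mu_i$. We write $\mu(S)=\sum_{i\in S}\mu_i$, and $|\mu|$ is the total mass. The accuracy parameters are $0<\eps\le1$ and $0<\delta\le1/2$, and
\[
\alpha=\delta/j,\qquad m'=\lceil m/(1-\delta)\rceil .
\]
We assume $m'<n$, since otherwise all points can be discarded. Running times of our algorithms count arithmetic operations and symmetric eigendecompositions, as is customary for PCA.

\section{Related Works}
Most guarantees for subspace clustering concern structured data. Sparse subspace clustering \cite{EV13,SC12} and thresholding \cite{HB15} need sufficiently separated subspaces and well spread points. For arbitrary data, approximation schemes were given in \cite{HV02} for $z=\infty$ and in \cite{DRVW06} for $z=2$. The exponent of $n$ in their running times grows with $j$ and $k$. The closest work is the bicriteria algorithm of Feldman, Fiat, Sharir and Segev \cite{FFSS07}. It returns $(jk\log\log n)^{O(k)}\log n$ flats of dimension $k$ with approximation factor $2^{O(k)}$. The later framework of \cite{FL11} is also exponential in $k$ for this problem. Our outer loop repeatedly removes the best fitted points and compares quantiles of distances, which follows \cite{FFSS07,BK18}. What is new is the way each subspace is found.

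\subsection{Review of Fitting One Subspace with Outliers}
Hardt and Moitra \cite{HM13} recover a $k$-dimensional subspace that contains more than a $k/D$ fraction of points in general position. Their deterministic algorithm is related to radial isotropic position \cite{F02}. For randomly perturbed outliers, the fraction can be lowered to about $(k/D)^s$ \cite{BCPV19}. The relation $\alpha\approx(k/K)^s$ in Theorem~\ref{thm:poly} is a worst-case counterpart of that bound. List-decoding algorithms \cite{RY20,BK21} allow arbitrary outliers, but make distributional assumptions on the inliers.

For arbitrary data, Bhaskara and Kumar \cite{BK18} obtain a factor $1+\eps$ with $(1+\delta)m$ outliers and one subspace of dimension $O(k\eps^{-6}(\log(n/m)+1/\delta))$. They also show that, under the Small Set Expansion Hypothesis, dimension $Ck$ is impossible once $\delta$ is small in terms of $C$. Theorem~\ref{thm:near} with $j=1$ shows that a polynomial size list of subspaces escapes this bound. Other worst-case guarantees for one subspace appear in \cite{DP20,GSSV25}.

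\subsection{Connection and Contrast to Direction Search and Reweighting}
Direction search assigns to each point a vector that has inner product one with that point and small inner products with the others. These vectors were used as clustering affinities in \cite{RA17}, and the reciprocal of the optimal value was used as an outlier score, the innovation value, in \cite{RL19}. With a quadratic objective, this score is a leverage score \cite{RL21}. We use a weighted and regularized quadratic version in both roles. The affinities serve to change the distribution of the data, after which all directions are recomputed.

Our balancing step adapts the leverage-reducing reweighting of \cite{CLMMPS15}. Reweighting by squares of linear forms was used to round semidefinite relaxations in \cite{BKS17}. When the subspaces are spanned by coordinate vectors, our pivot step resembles passing to the hyperedges through a vertex, as in algorithms for dense subgraphs and subhypergraphs \cite{BCCFV10,CDM17}.

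\section{Proposed Approach}
Algorithm~\ref{alg:search} produces candidate subspaces of dimension at most $K$. Algorithm~\ref{alg:peel} selects among them and builds the final family. The parameters are specified in Section~\ref{sec:theory}. We assume $K<D$, since otherwise one can return $\R^D$.

\begin{algorithm}[t]
\caption{Candidate Subspaces by Pivot Reweighting}\label{alg:search}
\textbf{Input.} Points $\{x_i\}_{i\in R}$ and parameters $\eps,K,\Lambda,\tau,\zeta,h,L$.

\smallbreak
\textbf{1. Balancing} (applied to every measure $\mu$ below).\\
\textbf{1.1} Set $\omega_i=\tau$ for all $i\in R$, and maintain
\[
\Sigma=\bI+\Lambda\sum_i\mu_i\omega_ix_ix_i^T,\qquad t_i=x_i^T\Sigma^{-1}x_i .
\]
\textbf{1.2} While some $i$ has $\omega_it_i>1$, multiply the first such $\omega_i$ by $1-\zeta$.\\
\textbf{1.3} Put $y_i=\sqrt{\omega_i}\,\Sigma^{-1/2}x_i$ and $B=\sum_i\mu_iy_iy_i^T$. The \emph{familiar} set is $\cF=\{i:t_i\le1+\eps\}$. Let $V_q$ be the span of the top $q$ eigenvectors of $\Sigma$.

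\smallbreak
\textbf{2. Reweighting.} Build a tree of depth $h$ whose root is the uniform distribution on $R$. A node $\mu$ has one child for each of the functions
\begin{align*}
f_a(i)&=2+\Lambda\ip{y_a}{y_i}^2-\Lambda y_i^TBy_i\qquad(a\in R),\\
f_{\cF}(i)&=1+\Lambda\,\mathbf 1[i\in\cF].
\end{align*}
The child for $f$ is the distribution proportional to $\mu_if(i)$.

\smallbreak
\textbf{3. Trimming.} For each node $\mu$, put $\mu^{(0)}=\mu$. Let $\mu^{(l+1)}$ be the restriction of $\mu^{(l)}$ to its familiar set, without normalization.

\smallbreak
\textbf{Output.} The subspaces $V_1,\dots,V_K$ of every $\mu^{(l)}$ with $l<L$.
\end{algorithm}

\begin{algorithm}[t]
\caption{Clustering and Outlier Removal}\label{alg:peel}
\textbf{Input.} The data, the parameters of Algorithm~\ref{alg:search}, $m'$, and $W$.

\smallbreak
\textbf{1. Initialization.} Put $R=\{1,\dots,n\}$ and $r_0=\frac13(DM)^{-D}$.

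\smallbreak
\textbf{2. Peeling.} Repeat the following while $|R|>m'$.\\
\textbf{2.1} For $r=r_0,(1+\eps)r_0,(1+\eps)^2r_0,\dots$, run Algorithm~\ref{alg:search} on $\{x_i/r\}_{i\in R}$. Stop at the first candidate $V$ for which
\[
S=\{i\in R:\dist(x_i,V)\le(1+\eps)r\}
\]
has at least $|R|\dim(V)/W$ elements.\\
\textbf{2.2} If $r=r_0$, replace $V$ by the span of $\{x_i\}_{i\in S}$.\\
\textbf{2.3} Record $V$ and remove $S$ from $R$.

\smallbreak
\textbf{3. Merging.} Scan the recorded subspaces, and open a new group whenever the dimensions in the current group would add up to more than $K$. Replace each group by its sum.

\smallbreak
\textbf{Output.} The resulting family $\cV$.
\end{algorithm}

\subsection{An Illustrative Example for Pivot Reweighting}
Suppose the data are unit vectors with second moment $\bI/D$, and an $\alpha$ fraction of them lie in a $k$-dimensional subspace. Pick a pivot $x_a$ from that subspace and weight each point by $\ip{x_a}{x_i}^2$. The mean weight of all points is $1/D$. The mean weight inside the subspace, averaged over pivots, is at least $1/k$. Thus some pivot multiplies the share of the subspace by $D/k$, while no point gains more than a factor $D$.

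If isotropy can be restored, the step can be repeated. But a $k$-dimensional subspace never holds more than a $k/D$ share of isotropic unit vectors. After about $\log(1/\alpha)/\log(D/k)$ steps, restoring isotropy must fail, and the failure exposes a smaller subspace of large weight. Since the weights have grown by a bounded factor, this subspace contains many of the original points. The number of pivots depends on $k$ only through $D/k$, whereas spanning the subspace would take $k$ points.

\subsection{Handling Noise}
For $x_i\ne0$, the number $1/t_i$ is the optimal value of
\[
\min_c\ \|c\|^2+\Lambda\sum_l\mu_l\omega_l\ip{c}{x_l}^2\quad\text{subject to}\quad\ip{c}{x_i}=1 .
\]
The optimal direction is $c_i=\Sigma^{-1}x_i/t_i$, so $\ip{y_a}{y_i}$ is a rescaling of $\ip{c_a}{x_i}$. The term $\|c\|^2$ prevents residuals of unit size from being amplified, and balancing takes the place of restoring isotropy. The last term of $f_a$ lets the search progress whenever a cluster and the whole data set have different second moments. This is what yields nearly optimal dimension and nearly optimal error together.

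\section{Theoretical Studies}\label{sec:theory}
We give two guarantees for Algorithm~\ref{alg:peel} and then two lower bounds. Complete proofs are in the Appendix.

\begin{definition}
A family $\cV$ is \emph{competitive} if, for every family $\cU$ of $j$ subspaces of dimension at most $k$ and every $z\in[1,\infty]$,
\[
\cost_{z,m'}(\cV)\le(1+\eps)^2(1-\delta)^{-1/z}\cost_{z,m}(\cU).
\]
\end{definition}

\noindent
There is no additive error, and one family serves all $z$. If $m=0$, no point is discarded.

\subsection{Polynomially Many Subspaces}
\begin{theorem}\label{thm:poly}
Let $s\ge1$ be an integer. Put $g=(j/\delta)^{1/s}$ and
\begin{gather*}
h=s-1,\quad L=\lceil\log_2g\rceil+1,\quad\tau=1,\quad\zeta=1/2,\\
\Lambda=192Lgk/\eps^2,\quad K=\lceil2\Lambda/\eps\rceil,\quad W=2K^s .
\end{gather*}
Algorithm~\ref{alg:peel} returns a competitive family of at most
\begin{equation}\label{eq:count}
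4K^{s-1}\ln\frac{n}{m'+1}+3
\end{equation}
subspaces, each of dimension at most
\[
K=O\big(\eps^{-3}k\,(j/\delta)^{1/s}\log(j/\delta)\big).
\]
It runs in time $n^{O(s)}\mathrm{poly}(D,\log M,1/\eps,\log(j/\delta))$.
\end{theorem}

\noindent
\textbf{Proof Sketch:} Fix a cluster that holds an $\alpha$ fraction of the remaining points. Unless a good candidate appears earlier, some path in the tree multiplies its weight by $g$ at each step. At the end of the path its weight is at least $1/g$, and trimming isolates a subspace that fits many points per dimension. Peeling turns such subspaces into a competitive family.

For fixed $\eps$ and $\delta$, the choice $s=1$ gives dimension $\tilde O(jk)$, as PCA does. The choice $s=2$ gives $\tilde O(k\sqrt j)$ subspaces of dimension $\tilde O(k\sqrt j)$. Any fixed positive power of $j$ can be reached in polynomial time.

\subsection{Nearly Optimal Dimension}
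\begin{theorem}\label{thm:near}
Put $h=\lceil9600\,\eps^{-6}\ln(j/\delta)\rceil$ and
\begin{gather*}
L=1,\quad\tau=\eps/4,\quad\zeta=\eps/8,\\
\Lambda=(1+\eps)k,\quad K=\lceil\Lambda\rceil,\quad W=K(16k)^h .
\end{gather*}
Algorithm~\ref{alg:peel} returns a competitive family of at most $2(16k)^h\ln\frac{n}{m'+1}+3$ subspaces of dimension at most $\lceil(1+\eps)k\rceil$. It runs in time $n^{O(h)}\mathrm{poly}(D,\log M)$.
\end{theorem}

\noindent
\textbf{Proof Sketch:} While the second moment of a cluster differs from that of the data, some pivot raises its weight by a factor $1+\Omega(\eps^6)$. The weight cannot exceed one, so the two moments eventually match. At that node, the principal subspace of all the weighted data fits the cluster almost as well as its own subspace does.

\subsection{Hardness for Dimension Linear in $k$}
Theorem~\ref{thm:poly} loses a small power of $j$ in the dimension, and Theorem~\ref{thm:near} uses a superpolynomial number of subspaces when $j$ grows. The two losses cannot be removed together. In both lower bounds, algorithms may be randomized and describe their subspaces by rational bases.

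\begin{assumption}\label{asm:sse}
The Small Set Expansion Hypothesis \cite{RS10} holds, and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
\end{assumption}

\begin{theorem}\label{thm:sse}
Suppose Assumption~\ref{asm:sse} holds, and fix integers $c,C\ge1$. No polynomial time algorithm, given $n$ points that lie exactly on $j$ subspaces of dimension at most $k$, finds $(jk\log n)^C$ subspaces of dimension at most $ck$ whose union contains half of the points.
\end{theorem}

\noindent
\textbf{Proof Sketch:} We start from Manurangsi's hardness of hypergraph bisection \cite{M17}. A Cartesian power creates a gap in dimension. A random direct sum of logarithmically many copies then creates an arbitrarily large polynomial gap in the number of subspaces.

\subsection{Optimality of the Exponent}
The next assumption is the case $k=\lfloor\sqrt D\rfloor$ of the hypergraph Dense versus Random Conjecture \cite{CDM17}, written in terms of edge counts.

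\begin{assumption}\label{asm:dvr}
Fix $1<b<a<\rho$, with $\rho$ an integer. No polynomial time algorithm distinguishes, with probability $1-o(1)$, between the following $\rho$-uniform hypergraphs on $D$ vertices: (i) a random one with edge probability $D^{a-\rho}$, and (ii) an arbitrary one in which some $k=\lfloor\sqrt D\rfloor$ vertices contain at least $k^b$ edges.
\end{assumption}

\begin{theorem}\label{thm:dvr}
Suppose Assumption~\ref{asm:dvr} holds, and fix an integer $s\ge3$ and $0<\theta<1$. Let $K$ be as in Theorem~\ref{thm:poly} with $\eps=1$. No polynomial time algorithm achieves a finite approximation factor for all $j,k,m,\delta$ while discarding $m'$ points and using
\[
O\Big(K^{s-1-\theta}\ln\frac{n}{m'+1}+1\Big)
\]
subspaces of dimension at most $K$.
\end{theorem}

\noindent
\textbf{Proof Sketch:} Edges are represented by their indicator vectors. In a random hypergraph, every subspace of dimension at most $K$ contains only $O(K)$ of them. A smaller family would therefore reveal a planted dense part.

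These hard instances have $j=1$ and consist mostly of outliers. They show that (\ref{eq:count}) cannot be improved by a power of $K$ in general. They do not determine the best exponent when $m=0$.

\section{Conclusion}
Projective clustering with outliers admits a polynomial time bicriteria approximation with near-optimal cost, polynomially many subspaces, and dimension $O(kj^\theta)$ for any fixed $\theta>0$. Under the Small Set Expansion Hypothesis, the factor $j^\theta$ cannot be replaced by a constant. With quasi-polynomial resources, it can be replaced by $1+\eps$. The results are theoretical, and we have not optimized the constants or the dependence on $\eps$.

\bigskip
\noindent\textbf{Appendix}

\section{Proofs of the Main Results}
We first state the lemmas behind the two algorithmic theorems. They are proved in Section~\ref{sec:inter}.

Consider a run of Algorithm~\ref{alg:search} on $u=|R|$ points. The run is \emph{promising} if there are a subspace $U$ of dimension at most $k$ and a set $\cI\subseteq R$ with $|\cI|\ge\alpha u$ such that $\dist(x_i,U)\le1$ for all $i\in\cI$. A candidate $V$ is \emph{dense} if at least $u\dim(V)/W$ of the points are within distance $1+\eps$ of $V$.

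\begin{lemma}\label{lm:peel}
Suppose every promising run outputs a dense candidate. Then Algorithm~\ref{alg:peel} returns a competitive family of at most $2(W/K)\ln\frac{n}{m'+1}+3$ subspaces of dimension at most $K$. It calls Algorithm~\ref{alg:search} $O(n\eps^{-1}D\log(2DM))$ times.
\end{lemma}

Fix a promising run, with its $U$ and $\cI$. After a measure $\mu$ has been balanced, let $P$ be the orthogonal projection onto $\Sigma^{-1/2}U$. If $\mu$ is a node of the tree, let $\Ein$ denote expectation under $\mu$ conditioned on $\cI$, and put
\[
A=\Ein\,y_iy_i^T,\qquad\gamma=\sqrt\Lambda\,\|A-B\|_F .
\]

\begin{lemma}\label{lm:balance}
Balancing updates each $\omega_i$ at most $1+\zeta^{-1}\ln\max(1,\|x_i\|^2)$ times. At its end:
\begin{enumerate}
\item[(a)] $0<\omega_i\le\tau$ and $\|y_i\|^2=\omega_it_i\le1$. Moreover, $\omega_i=\tau$ or $\omega_it_i\ge1-\zeta$.
\item[(b)] $\Lambda B=\bI-\Sigma^{-1}$. Hence $0\preceq\Lambda B\preceq\bI$ and $\ip PB\le k/\Lambda$.
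\item[(c)] $\|(\bI-P)y_i\|^2\le\omega_i$ for every $i\in\cI$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lm:pivot}
A node $\mu$ at depth $e$ satisfies $0<\mu_i\le(\Lambda+2)^e/u$ for all $i$. If $e<h$, it has a child $\mu'$ with
\[
\frac{\mu'(\cI)}{\mu(\cI)}\ge\max\Big(1+\frac{\gamma^2}{3},\ \frac{\Lambda\|A\|_F^2}{3}\Big).
\]
\end{lemma}

\begin{lemma}\label{lm:familiar}
Use the parameters of Theorem~\ref{thm:poly}, and let $|\mu|\le1$.
\begin{enumerate}
\item[(a)] If $\lfloor2\Lambda|\mu|/\eps\rfloor\le q\le K$, then $\dist(x_i,V_q)\le1+\eps$ for every $i\in\cF$.
\item[(b)] Every $i\in\cI\setminus\cF$ has $\|Py_i\|^2\ge\eps/4$. Moreover, $\mu(\cI\setminus\cF)\le1/(2Lg)$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lm:match}
Use the parameters of Theorem~\ref{thm:near}. If a node $\mu$ has $\gamma\le\eps^3/40$, then the points within distance $1+\eps$ of $V_K$ have $\mu$-mass at least $\eps^2\mu(\cI)/10$.
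\end{lemma}

The tree has at most $(n+1)^{h+1}$ nodes, each needing $L$ balancing steps, and the scaled points have norm at most $M/r_0$. Thus, by Lemmas~\ref{lm:peel} and~\ref{lm:balance}, all claims of Theorems~\ref{thm:poly} and~\ref{thm:near} follow once we show that a promising run outputs a dense candidate.

\subsection{Proof of Theorem~\ref{thm:poly}}
Note that $\Lambda+2\le K$, and that the root has $\mu(\cI)\ge\alpha=g^{-s}$. Consider a node $\mu$ at depth at most $s-2$. We show that it gives a dense candidate or has a child $\mu'$ with $\mu'(\cI)\ge g\mu(\cI)$.

\emph{Case 1: $\mu(\cF)>1/\Lambda$.} By Lemma~\ref{lm:pivot},
\[
|\cF|\ge u/(\Lambda K^{s-2})\ge u/K^{s-1}.
\]
By Lemma~\ref{lm:familiar}(a), the candidate $V_K$ is dense.

\emph{Case 2: $\mu(\cF)\le1/\Lambda$ and $\mu(\cI\cap\cF)\ge\mu(\cI)/2$.} The mean of $f_{\cF}$ under $\mu$ is at most $2$, and $\Ein f_{\cF}\ge\Lambda/2$. The corresponding child multiplies the mass of $\cI$ by at least $\Lambda/4\ge g$.

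\emph{Case 3: $\mu(\cI\cap\cF)<\mu(\cI)/2$.} Lemma~\ref{lm:familiar}(b) gives $\ip PA\ge\eps/8$. Since $\|P\|_F^2\le k$, we get $\|A\|_F^2\ge\eps^2/(64k)$. By Lemma~\ref{lm:pivot}, some child multiplies the mass of $\cI$ by at least $\Lambda\eps^2/(192k)\ge g$.

We may therefore assume that a node $\mu$ at depth $s-1$ has $\mu(\cI)\ge1/g$. By Lemma~\ref{lm:familiar}(b), each trimming step removes at most $1/(2Lg)$ of the mass of $\cI$. Hence
\[
|\mu^{(L)}|\ge\frac1{2g}\ge2^{-L}.
\]
As $|\mu^{(0)}|=1$, some $l<L$ has $|\mu^{(l+1)}|\ge|\mu^{(l)}|/2$. Write $\nu=\mu^{(l)}$, and let $\cF$ now be its familiar set. Then $\nu(\cF)\ge|\nu|/2$ and $|\nu|\ge1/(2g)$. The integer $q=\lfloor2\Lambda|\nu|/\eps\rfloor$ satisfies $1\le q\le K|\nu|$. Since $\nu_i\le K^{s-1}/u$,
\[
|\cF|\ge\frac{u|\nu|}{2K^{s-1}}\ge\frac{uq}{2K^s}=\frac{uq}{W}.
\]
By Lemma~\ref{lm:familiar}(a), the candidate $V_q$ of $\nu$ is dense. \qed

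\subsection{Proof of Theorem~\ref{thm:near}}
Start at the root. While $\gamma>\eps^3/40$, move to the child given by Lemma~\ref{lm:pivot}. Each move multiplies $\mu(\cI)$ by at least $1+\eps^6/4800$. Since $\ln(1+x)>x/2$ for $0<x\le1$, making $h$ moves would give $\mu(\cI)>1$. So the walk stops at a node with $\gamma\le\eps^3/40$ and $\mu(\cI)\ge\alpha$.

By Lemmas~\ref{lm:match} and~\ref{lm:pivot}, the number of points within distance $1+\eps$ of its candidate $V_K$ is at least
\[
\frac{\alpha\eps^2u}{10(\Lambda+2)^h}\ge\frac{u}{(16k)^h}=\frac{uK}{W}.
\]
Here we used $\Lambda+2\le4k$ and $4^h\ge\alpha^{-9600/\eps^6}\ge10/(\alpha\eps^2)$, which holds because $\alpha\le1/2$. Thus $V_K$ is dense. \qed

\subsection{Proof of Theorem~\ref{thm:sse}}
For a hypergraph with edge multiset $E$, let $E(T)$ consist of the edges contained in the vertex set $T$. Edges are nonempty. We use the following published result.

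\begin{lemma}[{\cite[Lemma 4]{M17}}]\label{lm:man}
Under the Small Set Expansion Hypothesis, for every $\xi>0$ it is NP-hard to distinguish the following cases.

\emph{Yes:} The vertices split into equal halves $T_0,T_1$ with $|E(T_0)|,|E(T_1)|\ge(1/2-\xi)|E|$.

\emph{No:} Every set $T$ of at most half of the vertices has $|E(T)|\le\xi|E|$.
\end{lemma}

Call $v,v'\in E^w$ \emph{adjacent} if the edges $v_l$ and $v'_l$ intersect for every $l\le w$. Let $\Gamma(v)$ be the set of elements adjacent to $v$. For $w=1$ this is the complement of the graph used in \cite{M17}, and the sampling below is a variant of the randomized graph product \cite{BS92}. The density of a subset is its size divided by that of the ground set.

\begin{lemma}\label{lm:tensor}
In the No case, any two subsets of $E^w$ of density greater than $w\xi$ contain an adjacent pair, one element from each.
\end{lemma}

\emph{Construction.} Put $\beta=1/(8c)$, and choose $w$ with $(2/3)^w\le\beta$. Let $\Omega=E^w$ and
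\begin{gather*}
t=\lceil\log_2|\Omega|\rceil,\quad D=t|\Omega|,\quad k=\lfloor2\beta D\rfloor,\\
j=(2^w+1)^t,\quad n_1=4D(jk)^{C+1}.
\end{gather*}
By duplicating edges, we may assume that $t$ is large. We have $n_1\le2^{C't}$ for a constant $C'$ that depends only on $c$ and $C$. Fix $\xi\le1/6$ so small that $w\xi<1/2$ and
\begin{equation}\label{eq:xi}
2^{C'+1}(2w\xi)^\beta\le\tfrac1{10},\qquad2^{C'}(w\xi)^{1/2}\le\tfrac14 .
\end{equation}

The coordinates of $\R^D$ form $t$ blocks, each indexed by $\Omega$. Draw $n_1$ independent uniform tuples $(v^1,\dots,v^t)\in\Omega^t$. The \emph{support} $G$ of a tuple consists of $\Gamma(v^l)$ in block $l$, for all $l$. For each tuple and each $\lambda\in\{1,\dots,n_1\}$, create the point with entries $1,\lambda,\dots,\lambda^{|G|-1}$ on $G$ and zeros elsewhere. By the Vandermonde determinant, any $|G|$ points of a tuple span the coordinate subspace $\R^G$. There are $n=n_1^2$ points. Since $2^t\le2|\Omega|$, the construction takes polynomial time.

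\emph{Yes case.} For $b\in\{0,1\}^w$, let
\[
S_b=\prod_{l=1}^w\big(E\setminus E(T_{1-b_l})\big).
\]
Its density is at most $(1/2+\xi)^w\le\beta$. Call $v\in\Omega$ good if there is $b$ with $v_l\in E(T_{b_l})$ for all $l$. In that case $\Gamma(v)\subseteq S_b$. A uniform $v$ is bad with probability at most $2w\xi$. By (\ref{eq:xi}), the probability that some sampled tuple has more than $\beta t$ bad entries is at most $n_12^t(2w\xi)^{\beta t}\le1/10$.

Otherwise, every support lies in a coordinate set that is all of $\Omega$ in at most $\beta t$ blocks and some $S_b$ in each other block. There are at most $j$ such sets, each of size at most $k$. So all points lie on $j$ subspaces of dimension at most $k$.

\emph{No case.} Fix a set $S$ of at most $D/4$ coordinates. It has density at most $1/2$ in at least $t/2$ blocks. In such a block, the elements $v$ with $\Gamma(v)\subseteq S$ have no neighbor outside $S$. By Lemma~\ref{lm:tensor}, their density is at most $w\xi$. A random support therefore lies in $S$ with probability at most $(w\xi)^{t/2}$. By (\ref{eq:xi}), the probability that $D$ sampled supports lie in $S$ is at most $(n_1(w\xi)^{t/2})^D\le4^{-D}$. Hence, with probability at least $1-2^{-D}$, every such $S$ contains fewer than $D$ sampled supports.

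Assume this event. Let $\dim V\le ck\le D/4$, and let $S$ consist of the coordinates whose unit vectors lie in $V$. Fewer than $D$ tuples have their support in $S$, and every other tuple has fewer than $D$ points in $V$. Thus $V$ contains fewer than $2Dn_1$ points. Any $(jk)^{C+1}$ such subspaces contain fewer than $n/2$ points.

Finally, $\log n=O(t)$, so $(jk\log n)^C\le(jk)^{C+1}$ for large $t$. Running the supposed algorithm for its time bound and checking its output distinguishes the two cases with bounded error. This contradicts Lemma~\ref{lm:man} and Assumption~\ref{asm:sse}. \qed

\subsection{Proof of Theorem~\ref{thm:dvr}}
Put $a=s-\theta/2$, $b=s-3\theta/4>2$, and $\eta=\theta/(16s)$. Fix an integer $\rho\ge(a+2)/\eta$. Consider a hypergraph as in Assumption~\ref{asm:dvr}, with $n$ edges. In case (i), $D^a/(2\rho!)\le n\le D^a$ with probability $1-o(1)$. If this fails, we answer (ii).

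Otherwise, take the indicator vectors of the edges as data. Put $j=1$, $\phi=\lceil k^b\rceil/n=o(1)$, $m=(1-\phi)n$, and $\delta=\phi/2$. Then
\[
k\phi^{-1/s}\le k^{1-b/s}n^{1/s}\le D^{(1-b/s)/2+a/s}=D^{1-2\eta}.
\]
So $K=O(D^{1-2\eta}\log D)$, and $\rho K\le D^{1-\eta}$ for large $D$. Also $n-m'\ge\phi n/2-1$ and $\ln(n/(m'+1))\le2\phi$. The allowed number $N$ of subspaces therefore satisfies
\begin{equation}\label{eq:NK}
NK=O(\phi D^{s-\theta}+D)=o(\phi n),
\end{equation}
because $a>s-\theta$ and $\phi n=\Omega(D^{b/2})$. In case (ii) the optimal cost is zero, so the algorithm finds $N$ subspaces that contain at least $n-m'$ points.

In case (i), the probability that some $v$ vertices, with $1\le v\le D^{1-\eta}$, contain at least $v$ edges is at most
\[
\sum_vD^v(v^\rho D^{a-\rho})^v\le\sum_{v\ge1}D^{(1+a-\eta\rho)v}=o(1).
\]
Assume there is no such set, and let $\dim V\le K$. A maximal independent subset of the data in $V$ touches at most $\rho K$ vertices. Every data point in $V$ is supported on these vertices, so $V$ contains at most $\rho K$ points. By (\ref{eq:NK}), no $N$ such subspaces contain $n-m'$ points.

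Checking the output thus distinguishes (i) from (ii). A randomized algorithm is repeated to make its failure probability $o(1)$. This contradicts Assumption~\ref{asm:dvr}. \qed

\section{Proofs of the Intermediate Results}\label{sec:inter}

\noindent\textbf{Proof of Lemma~\ref{lm:peel}}\\
First we show that Step 2.2 does not increase the dimension. Suppose $q+1\le D$ linearly independent data points are within distance $(1+\eps)r_0\le2r_0$ of a $q$-dimensional subspace. Let $X$ have these points as columns. Its smallest singular value is at most $2r_0\sqrt D$, and the others are at most $M\sqrt D$. Their product is at most $2r_0(DM)^D<1$. This is impossible, since $\det(X^TX)$ is a positive integer.

Fix a family $\cU$ of $j$ subspaces of dimension at most $k$. For $1\le p\le n$, put
\[
r^*(p)=\Delta_{\lfloor(1-\delta)p\rfloor+1}(\cU)\le M .
\]
Consider a round that starts with $|R|=u$. At most $(1-\delta)u$ data points are farther than $r^*(u)$ from $\cU$. So at least $\delta u/j=\alpha u$ points of $R$ are within $r^*(u)$ of one member of $\cU$, and every run with $r\ge r^*(u)$ is promising. The round therefore stops at $r=r_0$ or at some $r\le(1+\eps)r^*(u)$. In the first case, the removed points lie on the recorded subspace. In both cases, they are within $(1+\eps)^2r^*(u)$ of it. Every round removes a point, which gives the stated number of calls.

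Let $p>m'$. After the rounds that start with $|R|\ge p$, fewer than $p$ points remain. The function $r^*$ is nonincreasing, and merging only decreases distances. Hence
\begin{equation}\label{eq:order}
\Delta_p(\cV)\le(1+\eps)^2\,\Delta_{\lfloor(1-\delta)p\rfloor+1}(\cU).
\end{equation}
Taking $p=m'+1$ proves competitiveness for $z=\infty$. For finite $z$, the function $\psi(x)=\Delta_{\lfloor x\rfloor+1}(\cU)^z$ is nonincreasing on $[0,n)$. Since $(1-\delta)m'\ge m$,
\begin{align*}
\sum_{p=m'+1}^n\psi((1-\delta)p)&\le\frac1{1-\delta}\int_{(1-\delta)m'}^{(1-\delta)n}\psi(x)\,dx\\
&\le\frac{\cost_{z,m}(\cU)^z}{1-\delta}.
\end{align*}
With (\ref{eq:order}), this proves competitiveness.

A round that accepts a candidate of dimension $q$ multiplies $|R|$ by at most $e^{-q/W}$. Before the last round, $|R|\ge m'+1$. The recorded dimensions therefore add up to at most $W\ln\frac n{m'+1}+K$. Any two consecutive groups in Step 3 have total dimension greater than $K$. So there are at most $2(W/K)\ln\frac n{m'+1}+3$ groups. \qed

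\smallbreak
\noindent\textbf{Proof of Lemma~\ref{lm:balance}}\\
Since $\Sigma\succeq\bI$, we have $t_i\le\|x_i\|^2$. So $\omega_i$, which starts at $\tau\le1$, is updated only while $\omega_i\|x_i\|^2>1$. This bounds the number of updates.

An update decreases $\Sigma$ in the semidefinite order, so no $t_i$ ever decreases. From the last update of $\omega_i$ onward, we therefore have $\omega_it_i\ge1-\zeta$. With the stopping rule, this proves (a).

For (b), observe that $\Lambda B=\Sigma^{-1/2}(\Sigma-\bI)\Sigma^{-1/2}$ and that $P$ has rank at most $k$.

For (c), write $x_i=v+e$ with $v\in U$ and $\|e\|\le1$. Then $(\bI-P)y_i=\sqrt{\omega_i}\,(\bI-P)\Sigma^{-1/2}e$, and both matrices are contractions. \qed

\smallbreak
\noindent\textbf{Proof of Lemma~\ref{lm:pivot}}\\
By Lemma~\ref{lm:balance}, $\ip{y_a}{y_i}^2\le1$ and $0\le\Lambda y_i^TBy_i\le1$. So $f_a$ and $f_{\cF}$ take values in $[1,\Lambda+2]$. The normalizing constants are at least one, and the first claim follows by induction on the depth.

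Let $Z_a$ and $Z'_a$ be the means of $f_a$ under $\mu$ and under $\mu$ conditioned on $\cI$:
\begin{align*}
Z_a&=2+\Lambda y_a^TBy_a-\Lambda\|B\|_F^2\le3,\\
Z'_a&=2+\Lambda y_a^TAy_a-\Lambda\ip AB .
\end{align*}
The child for $f_a$ multiplies the mass of $\cI$ by $Z'_a/Z_a$. Now draw $a$ from $\mu$ conditioned on $\cI$. The averages are
\begin{align*}
\bar Z&=2+\Lambda\ip AB-\Lambda\|B\|_F^2,\\
\bar Z'&=2+\Lambda\|A\|_F^2-\Lambda\ip AB .
\end{align*}
Thus $\bar Z'-\bar Z=\gamma^2$. Also $\bar Z'\ge\Lambda\|A\|_F^2$, since $\Lambda\ip AB\le\tr A\le1$. Some $a$ has $Z'_a/Z_a\ge\bar Z'/\bar Z$, and $1\le\bar Z\le3$ gives both bounds. \qed

\smallbreak
\noindent\textbf{Proof of Lemma~\ref{lm:familiar}}\\
(a) By Lemma~\ref{lm:balance}, $\tr(\bI-\Sigma^{-1})=\Lambda\tr B\le\Lambda|\mu|$. Each eigenvalue of $\Sigma$ above $1+\eps$ contributes at least $\eps/2$ to this trace, and the others contribute nonnegative amounts. So there are at most $q$ such eigenvalues. On $V_q^\perp$, all eigenvalues of $\Sigma$ are therefore at most $1+\eps$. For $i\in\cF$,
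\[
\dist(x_i,V_q)^2\le(1+\eps)t_i\le(1+\eps)^2 .
\]

(b) Let $i\in\cI\setminus\cF$. As $t_i>1$ and $\omega_it_i\le1$, we have $\omega_i<1=\tau$. Thus $\omega_it_i\ge1/2$. By Lemma~\ref{lm:balance}(c),
\[
\|Py_i\|^2\ge\omega_it_i\Big(1-\frac1{t_i}\Big)\ge\frac{\eps}{2(1+\eps)}\ge\frac\eps4 .
\]
Since $\sum_i\mu_i\|Py_i\|^2=\ip PB\le k/\Lambda$, it follows that $\mu(\cI\setminus\cF)\le4k/(\eps\Lambda)\le1/(2Lg)$. \qed

\smallbreak
\noindent\textbf{Proof of Lemma~\ref{lm:match}}\\
Put $\bar\omega=\Ein\,\omega_i$. We first bound it from below. Lemma~\ref{lm:balance}(a) gives $\|y_i\|^2+\omega_i/\tau\ge1-\zeta$ for every $i$, and so
\[
\tr A+\bar\omega/\tau\ge1-\zeta .
\]
By Lemma~\ref{lm:balance}(b,c) and $\|P\|_F^2\le k\le\Lambda$,
\[
\tr A\le\ip PA+\bar\omega\le k/\Lambda+\gamma+\bar\omega .
\]
Now $1-k/\Lambda\ge\eps/2$, while $\zeta,\gamma\le\eps/8$ and $1+1/\tau\le5/\eps$. Hence $\bar\omega\ge\eps^2/20$. In particular,
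\begin{equation}\label{eq:small}
2\gamma\le\eps\bar\omega,\qquad\bar\omega+2\gamma\le2\tau .
\end{equation}

Let $Q$ be the orthogonal projection onto $V_K$. Let $\lambda_{K+1}$ be the $(K+1)^{\text{th}}$ largest eigenvalue of $\Sigma$, and put $\sigma=1-1/\lambda_{K+1}\in[0,1)$. By Lemma~\ref{lm:balance}(b), $\ip QB$ is the sum of the $K$ largest eigenvalues of $B$, and each of them is at least $\sigma/\Lambda$. The number $\ip PB$ is at most the sum of the $k$ largest. Therefore
\[
\ip{Q-P}{B}\ge(K-k)\sigma/\Lambda\ge\eps\sigma/2=2\tau\sigma .
\]
Also $\|P-Q\|_F^2\le k+K\le3\Lambda$, so $\ip{P-Q}{A-B}\le2\gamma$. Combining these bounds with Lemma~\ref{lm:balance}(c) and (\ref{eq:small}),
\begin{align*}
\ip{\bI-Q}{A}&=\ip{\bI-P}{A}+\ip{P-Q}{A}\\
&\le\bar\omega+2\gamma-2\tau\sigma\\
&\le(1-\sigma)(\bar\omega+2\gamma)\le(1-\sigma)(1+\eps)\bar\omega .
\end{align*}

Write $d_i=\dist(x_i,V_K)$. On $V_K^\perp$, the eigenvalues of $\Sigma^{-1}$ are at least $1-\sigma$. So $\|(\bI-Q)y_i\|^2\ge(1-\sigma)\omega_id_i^2$, and we conclude that
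\[
\Ein[\omega_id_i^2]\le(1+\eps)\bar\omega .
\]
By Markov's inequality, $\Ein\big[\omega_i\mathbf 1[d_i>1+\eps]\big]\le\bar\omega/(1+\eps)$. Thus
\[
\Ein\big[\omega_i\mathbf 1[d_i\le1+\eps]\big]\ge\frac{\eps\bar\omega}{2}\ge\frac{\eps^3}{40}.
\]
Since $\omega_i\le\eps/4$, the points with $d_i\le1+\eps$ carry at least an $\eps^2/10$ fraction of the mass of $\cI$. \qed

\smallbreak
\noindent\textbf{Proof of Lemma~\ref{lm:tensor}}\\
For $w=1$, a set of more than $\xi|E|$ edges covers more than half of the vertices. Two such sets cover a common vertex, which gives an adjacent pair.

For $w>1$, let $F,F'\subseteq E^w$ have density greater than $w\xi$. Call a prefix in $E^{w-1}$ heavy for $F$ if more than $\xi|E|$ of its extensions lie in $F$. The heavy prefixes have density greater than $(w-1)\xi$, and the same holds for $F'$. By induction, some heavy prefix for $F$ is adjacent to a heavy prefix for $F'$. Applying the case $w=1$ to their two sets of extensions completes the pair. \qed

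\end{document}
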